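# Can One Kernel Feature Map Serve Every Dataset?

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblivious sketches approximate a Gaussian kernel matrix with a number of features governed by its statistical dimension $s$. Their guarantees concern a dataset fixed before the features are drawn, and in high dimension they need a positive ridge. This paper asks whether one efficiently computable map can work for all datasets and all ridge parameters at once. We prove that it can. The map accumulates input-dependent rotations, separated by fixed random mixing matrices. On $[-R,R]^d$, at constant accuracy, it has $O(sd\log(sdR))$ features and is evaluated in time polynomial in $s$, $d$ and $\log R$. A single draw spectrally approximates every Gaussian kernel matrix of statistical dimension at most $s$. The points may be chosen after seeing the map, they may be arbitrarily close together, and the ridge may be zero. The feature count is optimal up to a constant when $R$ is polynomially large, whereas weighted Fourier maps need exponentially many features. As a consequence, Gaussian-process posterior variances are preserved to relative error under adaptive designs. With an inverse-polynomial ridge, the evaluation time is nearly linear in $s$, and the guarantee extends to Matérn and rational quadratic kernels.

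## 1 Introduction

Random Fourier features (Rahimi & Recht, 2007) replace a kernel matrix $K$ by the Gram matrix $\widehat K$ of a data-independent map. A standard measure of success is the spectral approximation

$$
(1-\varepsilon)(K+\lambda I)\preceq \widehat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I). \tag{1}
$$

Data-dependent Nyström methods achieve (1) with roughly $s_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$ features (Musco & Musco, 2017). Erdélyi, Musco & Musco (2020) identify as a major open question whether data-independent maps can match them, and answer it for Gaussian and Cauchy kernels in one dimension. Musco & Woodruff (2017) raise the related problem of efficient kernel embeddings that preserve the full spectrum, which is the case $\lambda=0$.

We study a stronger form of these questions. Call a map *universal at level $s$* if it satisfies (1) for every dataset in the domain and every $\lambda\ge0$ with $s_\lambda\le s$. The order of quantifiers matters. In Bayesian optimization the features determine which points are queried. When length scales or an upstream network are trained, the features determine their own inputs. A guarantee for each fixed dataset does not cover either case.

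The construction takes its idea from Godavarti (2026), who analyzes attention in which position-indexed rotations are replaced by accumulated content-dependent ones. There, first moments factor along a product of steps, and fluctuations of nested products split into martingale increments that partly cancel. A Fourier feature is a position-indexed rotation, so we make the same replacement. The product of first moments reproduces the kernel, and the martingale keeps the accumulated error small.

The analysis gives a construction and matching obstructions.

1. **Universal features (Theorems 1 and 2).** For the Gaussian kernel on $[-R,R]^d$, one draw is universal at level $s$ with high probability. It has $\widetilde O(sd/\varepsilon^2)$ features and takes $\widetilde O(s^{3/2}d^3/\varepsilon^2)$ operations per point. A final dense projection leaves $O(sd\log(sdR/\varepsilon)/\varepsilon^2)$ features. No bound depends on the number of points, their separation or $\lambda$.
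2. **Lower bounds (Propositions 2 and 3).** Every universal map needs $\Omega(sd\log R)$ features when $R\ge s^4$. A universal weighted Fourier map needs $2^{\Omega(\min(s,d))}$ features, however its frequencies and weights are chosen.

In addition, if $n\le N$ and $\lambda\ge1/N$, the time falls to $\widetilde O(sd^3/\varepsilon^2)$, with polylogarithmic dependence on $N$. This version also covers Matérn and rational quadratic kernels (Theorem 3).

Section 2 defines the map. Section 3 explains why it preserves all sparse combinations of points, and Section 4 gives the lower bounds. Section 5 passes to datasets of any size, and Section 6 treats posterior variances. Section 7 discusses scope and earlier work. Formal statements and proofs are in Appendix B.

## 2 Preliminaries and Feature Model

### 2.1 Sparse isometries

Let $\mathcal X=[-R,R]^d$ with $R\ge2$. Unless stated otherwise, $\kappa(x,y)=e^{-\|x-y\|^2/2}$. For a real signed measure $\nu=\sum_i\alpha_i\delta_{x_i}$ and a vector-valued map $z$, write

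$$
\|\nu\|_\kappa^2=\sum_{i,j}\alpha_i\alpha_j\kappa(x_i,x_j),\qquad z(\nu)=\sum_i\alpha_i z(x_i).
$$

We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and use the real inner product to form $\widehat K$. The map $z$ is a *$(k,\varepsilon)$-isometry* if

$$
\big|\,\|z(\nu)\|^2-\|\nu\|_\kappa^2\,\big|\le\varepsilon\|\nu\|_\kappa^2
$$

for every $\nu$ with at most $k$ atoms in $\mathcal X$. Nearby atoms can cancel to high order, so a small entrywise kernel error does not imply this property.

### 2.2 Accumulated features

Let $\gamma_v$ be the centered Gaussian density of variance $v$. A *ladder* with spacing $h$, half-width $A$ and $L$ levels consists of the vectors

$$
u_l(t)=\big(\sqrt{c_a}\,e^{\mathrm i ah2^{-l}t}\big)_{|a|\le A},\qquad c_a=h\gamma_3(ah),\qquad l=1,\dots,L .
$$

List the $Q=dL$ vectors $u_l(x_j)$ in a fixed order as $v_1(x),\dots,v_Q(x)$. Given independent real random matrices $S_r$, define

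$$
z_0(x)=1,\qquad z_r(x)=S_r\big(z_{r-1}(x)\otimes v_r(x)\big). \tag{2}
$$

Each step makes weighted copies of the state, rotates each copy by an input-dependent angle, and mixes the copies. One or two closing steps with $v_r=1$ reduce the dimension, and $z(x)$ is the final state. Thus $z=\Pi\Psi$, where $\Psi(x)=\bigotimes_r v_r(x)$ and $\Pi$ is a random linear map. The tensor $\Psi(x)$ is never formed.

| Term or symbol | Meaning |
|---|---|
| $s_\lambda$ | statistical dimension, with $s_0=\operatorname{rank}K$ |
| $s,\ k$ | positive integers bounding $s_\lambda$ and the number of atoms |
| $\varepsilon,\ \rho$ | accuracy and failure probability, both in $(0,1/2]$ |
| $a=(1\pm\varepsilon)b$ | $(1-\varepsilon)b\le a\le(1+\varepsilon)b$ |
| $C,\ c$ | positive absolute constants |
| $\widetilde O$ | hides powers of $\log(ksdR/(\varepsilon\rho))$, and of $\log N$ in Theorem 3 |
| operation | real arithmetic, an elementary function, or a scalar random draw |

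## 3 How Accumulated Rotations Preserve Every Sparse Combination

The argument has three parts: the mean, the fluctuation for one measure, and uniformity over measures.

The mean is set by the ladder (Lemma 2). Since $\mathbb E S_r^\top S_r=I$ for our matrices, step $r$ multiplies the expected inner product of two states by $\langle v_r(x),v_r(y)\rangle$. Each level leaves nearby points aligned and decorrelates points at its own distance scale. Logarithmically many levels, each with $\widetilde O(\sqrt k)$ angles, reproduce all $k$-point kernel matrices to relative error.

The fluctuation is set by the mixing matrices. Call $S$ a *$\beta$-mixer* if every real unit vector $y$ satisfies

$$
\mathbb E\exp\big(\theta(\|Sy\|^2-1)\big)\le e^{\beta\theta^2}\qquad\text{for }|\theta|\le1/\beta. \tag{3}
$$

**Example 1 (Gaussian mixer).** A matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries is a $(4/m)$-mixer.

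**Example 2 (Fast mixer).** Let $\Phi$ consist of $m=\widetilde O(1/\beta)$ random rows of a Hadamard matrix, with entries $\pm m^{-1/2}$. Let $\Sigma$ be a diagonal matrix of independent signs. With high probability over $\Phi$, the product $\Phi\Sigma$ is a $\beta$-mixer with respect to the signs alone.

The relative errors of successive steps are martingale differences. Their total is governed by $(\sum_r\beta_r)^{1/2}$, so the width grows only linearly with the number of steps (Lemma 3).

Uniformity is the delicate part. A net on atom locations does not suffice, because the normalized measure $\nu/\|\nu\|_\kappa$ changes arbitrarily fast when atoms collide. However, all ladder frequencies are integer multiples of one frequency. Hence $\Psi(\nu)$ is a polynomial in $O(kd)$ real parameters, and counting sign patterns bounds the packing numbers of its directions (Lemma 4). This bound does not involve the distance between atoms. Chaining then gives a $(k,\varepsilon)$-isometry (Theorem 1).

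## 4 Why Fourier Features Are Not Enough

If the mixing matrices are omitted, the rotations commute and their angles add. The result is a weighted Fourier map,

$$
x\mapsto\big(\sqrt{w_b}\,e^{\mathrm i\langle\omega_b,x\rangle}\big)_{b\le m},\qquad w_b\ge0. \tag{4}
$$

This class includes classical random features, importance-sampled features and positive quadrature rules. To preserve $k$ colliding points on every line, such a map must match a Gaussian moment of order $2k-2$ in every direction. That requires exponentially many frequencies (Proposition 2). The mixers in (2) let exponentially many frequency sums share a small state.

Two further limits apply to all maps. The factor $d\log R$ is unavoidable, since many nearly orthogonal sparse measures must stay apart (Proposition 3). Smoothness is also necessary. For kernels of finite smoothness, such as Matérn kernels, no finite-dimensional map is universal beyond a fixed level (Proposition 4).

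## 5 How Sparse Isometry Extends to Every Dataset

A dataset of statistical dimension $s$ may contain any number of points. Nevertheless, every combination of those points is an average of $O(s)$-sparse measures whose mean squared norm is at most the regularized norm of the combination. The error of a feature map is a bilinear form, so its bound survives averaging. A $(7s,\varepsilon)$-isometry is therefore universal at level $s$, with no loss in $\varepsilon$ (Lemma 5). This reduction holds for every positive semidefinite kernel.

With a positive ridge, the ladder only has to reproduce kernel entries accurately. Polylogarithmically many angles per step then suffice, which removes a factor $\sqrt s$ from the time. Concatenating several bandwidths handles Gaussian scale mixtures (Theorem 3).

## 6 Posterior Preservation and Summary

Random-feature models can badly underestimate posterior uncertainty, a failure known as variance starvation (Wang et al., 2018). Established remedies use quadrature features whose number is exponential in dimension (Mutný & Krause, 2018), or update the features as data arrive (Calandriello et al., 2019).

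The map (2) prevents this failure with fixed features. Corollary 1 preserves the posterior variance to relative error at every test point, for every design and noise level with $s_\lambda\le s$. It also preserves the information gain and the usual bias bound for functions in the kernel's Hilbert space.

Once the random draw succeeds, all of these conclusions are deterministic. They hold however the inputs are later selected within $\mathcal X$.

## 7 Discussion and Future Work

### 7.1 Scope of the guarantee

Universality is for a prescribed level and a bounded cube, and Proposition 3 shows that both restrictions are needed. Running times count real operations. At $\lambda=0$, resolving points that nearly coincide requires correspondingly precise arithmetic.

The steps in (2) preserve norms only approximately, unlike the orthogonal steps of Godavarti (2026). We borrow that paper's mechanism and use none of its theorems. We report no experiments.

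### 7.2 Relation to other feature methods

| Method | Valid for | Features | Restriction |
|---|---|---|---|
| Rahimi & Recht (2007) | all datasets | $\widetilde O(dn^2/(\varepsilon\lambda)^2)$ | $\lambda>0$ |
| Avron et al. (2017) | a fixed dataset | $\widetilde O(n/(\lambda\varepsilon^2))$, or exponential in $d$ after reweighting | $\lambda>0$ |
| Ahle et al. (2020) | a fixed dataset | $\widetilde O(q^5s/\varepsilon^2)$ | $q=\text{radius}^2+\log(n/(\varepsilon\lambda))$ |
| Erdélyi et al. (2020) | a fixed dataset | $O(s/\varepsilon^2)$ | $d=1$; time $\widetilde O(s^{3.5}/\varepsilon^4)$ per point |
| Gribonval et al. (2021) | all separated $k$-mixtures | $\widetilde O(k^2d)$ at fixed accuracy | minimum separation |
| Theorem 2 | all datasets, all $\lambda\ge0$ | $O(sd\log(sdR/\varepsilon)/\varepsilon^2)$ | $s_\lambda\le s$ |

Chen & Phillips (2017) and Dutta & Dutta (2026) preserve all pairwise kernel distances on balls and manifolds, which concerns measures $\delta_x-\delta_y$. Mahabadi, Silwal & Wagner (2026) compute features for pairwise kernel values in near-linear time. To our knowledge, no earlier universal map runs in time polynomial in $s$, $d$ and $\log R$.

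Several ingredients come from elsewhere:

- Recursive tensor sketches, and the square-root accumulation of their errors, appear in Ahle et al. (2020). See also Rakhshan & Rabusseau (2020).
- The ladder adapts the convolution of discrete Gaussians used in lattice cryptography (Peikert, 2010).
- Chaining with restricted isometries at all scales follows Oymak, Recht & Soltanolkotabi (2018).
- Lemma 4 combines Dudley's (1978) packing argument with Warren's (1968) theorem. Zhang & Kileel (2023) give related covering bounds for polynomial images.
- Lemma 5 combines Maurey's empirical method with a determinantal identity (see Dereziński, Khanna & Mahoney, 2020). Erdélyi et al. (2020) also use column selection to reduce to sparse sums.
- Proposition 2 adapts the classical obstruction to embedding $\ell_2$ in $\ell_p$ (Bennett et al., 1977).

### 7.3 Limitations and future work

The feature count is optimal at fixed accuracy for $R\ge\max(s^4,d)$, but we do not know the optimal running time. For a fixed dataset of small radius, Ahle et al. (2020) have better dependence on $d$. We do not obtain the input-sparsity time that Musco & Woodruff (2017) also seek. Good universal maps exist, but we have no explicit deterministic construction.

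## 8 Conclusion

One polynomial-time feature map can spectrally approximate every Gaussian kernel matrix of bounded statistical dimension on a cube, including at zero ridge. Accumulating rotations with mixing between them achieves the optimal feature count. Commuting rotations need exponentially more features.

## Appendix A: Guide to the Formal Results

| Result | Purpose | Where used |
|---|---|---|
| Examples 1–2 | Supply mixers | Theorems 1, 3 |
| Lemmas 1–2 | Compare the ladder with the Gaussian kernel | Theorems 1, 3 |
| Lemma 3 | Bounds the accumulated error for one tensor | Proposition 1 |
| Lemma 4 | Bounds packings without separation | Proposition 1 |
| Proposition 1 | Makes the error bound uniform | Theorems 1, 3 |
| Theorem 1 | Gives the sparse isometry | Theorem 2 |
| Propositions 2–4 | Give lower bounds | Section 4 |
| Lemma 5 | Passes to datasets of any size | Theorems 2, 3; Corollary 1 |

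## Appendix B: Formal Statements and Proofs

### B.1 Verification of Examples 1–2

*Example 1.* Here $m\|Sy\|^2$ is $\chi^2_m$. Its moment generating function bounds the left side of (3) by $e^{2\theta^2/m}$ for $|\theta|\le m/4$. ∎

*Example 2.* Pad the input with zeros to a power of two $n_0\ge m$, and sample the rows independently and uniformly. Let $\mathrm{ric}_t$ be the largest norm of a principal submatrix of $\Phi^\top\Phi-I$ of order at most $t$. We use two published facts.

- For $a,\rho'\in(0,1)$, if $m\ge Ca^{-2}t(\log^4n_0+\log(1/\rho'))$, then $\mathrm{ric}_t\le a$ with probability at least $1-\rho'$. This is the Rudelson–Vershynin bound (Foucart & Rauhut, 2013, Theorem 12.32).
- For fixed $\Phi$ with $\mathrm{ric}_t<1/4$ and a unit vector $y$, the variable $\xi=\|\Phi\Sigma y\|^2-1$ satisfies $\Pr(|\xi|>4\,\mathrm{ric}_t)\le4e^{-t/40}$ (Krahmer & Ward, 2011, Theorem 3.1).

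The second fact extends to every value of $\mathrm{ric}_t$. Apply it to a matrix with Gram matrix $I+(\Phi^\top\Phi-I)/b$ for large $b$, which divides both $\xi$ and $\mathrm{ric}_t$ by $b$.

Put $\beta_0=C\log^4(n_0/\rho')/m$, and take $m$ large enough that $\beta_0\le1/8$. By a union bound, with probability $1-\rho'$ we have $\mathrm{ric}_t\le\sqrt{\beta_0t}$ for all $t<1/\beta_0$. Splitting a support into $j$ blocks gives $\mathrm{ric}_{jt}\le j\,\mathrm{ric}_{2t}$. Hence

$$
\mathrm{ric}_t\le C\big(\sqrt{\beta_0t}+\beta_0t\big)\qquad\text{for all }t.
$$

Fix such a $\Phi$. Its columns have unit norm, so $\mathbb E\xi=0$. Integrating the tail bound gives $\|\xi\|_{L^q}\le C(\sqrt{\beta_0q}+\beta_0q)$ for all $q\ge1$. A centered variable with these moments satisfies (3) with $\beta=C\beta_0$ (Boucheron et al., 2013, Theorem 2.3). Sampling and applying the mixer take $O(n_0\log n_0)$ operations. ∎

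### B.2 The Frequency Ladder

Let $\mathcal T_k$ consist of the functions $f(\omega)=\sum_{i\le k}\alpha_ie^{\mathrm it_i\omega}$, with $\alpha_i\in\mathbb C$ and $t_i\in\mathbb R$. This class is closed under translation, dilation and differentiation. Write

$$
\|f\|^2=\int|f|^2\gamma_1=\sum_{i,j}\bar\alpha_i\alpha_je^{-(t_i-t_j)^2/2}.
$$

Theorem 1 of Erdélyi et al. (2020) gives, for every $f\in\mathcal T_k$,

$$
|f(\omega)|^2\gamma_1(\omega)\le2^{-1/2}e^{-\omega^2/4}\|f\|^2\qquad\text{when }|\omega|\ge6\sqrt{2k}. \tag{5}
$$

Integrating, $\int_{|\omega|>b}|f|^2\gamma_1\le e^{-b^2/4}\|f\|^2$ for $b\ge6\sqrt{2k}$.

**Lemma 1 (Derivative Bound).** *If $f\in\mathcal T_k$ and all $|t_i|\le R$, then $\|f'\|\le(R+9k)\|f\|$.*

*Proof.* Differentiation preserves the span of the exponentials, which has dimension at most $k$. Its eigenvalues there are $\mathrm it_i$. In an orthonormal Schur basis it equals $\mathrm i\Lambda+U$, where $\Lambda$ is real diagonal, $\|\Lambda\|\le R$, and $U$ is strictly triangular.

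The quadratic form of $U+U^*$ at $g$ is

$$
\int(|g|^2)'\gamma_1=\int\omega|g|^2\gamma_1 .
$$

By (5), its absolute value is at most $9\sqrt k\|g\|^2$. Therefore $\|U\|\le\|U\|_F\le\|U+U^*\|_F\le9k$. ∎

**Lemma 2 (Relative Accuracy of the Ladder).** *Given $k\ge1$ and $\zeta\in(0,1/2]$, set*

$$
M=R+9k,\qquad L=\lceil\log_2(4M/\sqrt\zeta)\rceil,\qquad\eta=\frac{\zeta}{16L},
$$

$$
h=\frac1{\sqrt{\log(1/\eta)}},\qquad b=9\sqrt{k+\log(1/\eta)},\qquad A=\lceil2b/h\rceil .
$$

*Then every $\nu$ with at most $k$ atoms in $\mathcal X$ satisfies*

$$
(1-\zeta)^d\|\nu\|_\kappa^2\le\|\Psi(\nu)\|^2\le(1+\zeta)^d\|\nu\|_\kappa^2 .
$$

*Proof. Step 1: One level.* Let $\mu_0=\sum_{|a|\le A}c_a\delta_{ah}$. Since $\gamma_3(y)\gamma_1(\omega-y)=\gamma_4(\omega)\gamma_{3/4}(y-3\omega/4)$,

$$
\frac{(\mu_0*\gamma_1)(\omega)}{\gamma_4(\omega)}=\sum_{|a|\le A}h\,\gamma_{3/4}(ah-3\omega/4).
$$

By Poisson summation, the sum over all integers differs from one by at most $2\sum_{j\ge1}e^{-3\pi^2j^2/(2h^2)}\le\eta$.

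If $|\omega|\le2b$, every omitted term has $|ah-3\omega/4|\ge b/2+h$. Comparison with an integral bounds their sum by $2e^{-b^2/6}\le\eta$. Thus the ratio is at most $1+\eta$ everywhere and at least $1-2\eta$ on $[-2b,2b]$.

By (5) and dilation, the complement of this interval carries at most an $\eta$ fraction of $\int|f|^2\gamma_4$. Hence

$$
\int|f|^2\,(\mu_0*\gamma_1)=(1\pm3\eta)\int|f|^2\gamma_4\qquad(f\in\mathcal T_k). \tag{6}
$$

*Step 2: All levels.* Let $\mu_l$ be the image of $\mu_0$ under $\omega\mapsto2^{-l}\omega$. Applied to translates and dilates of $f$, (6) lets us replace $\gamma_{4^{1-l}}$ by $\mu_l*\gamma_{4^{-l}}$ inside a convolution. Put $\mu=\mu_1*\cdots*\mu_L$ and $\sigma=2^{-L}$. After $L$ replacements,

$$
\int|f|^2\,(\mu*\gamma_{\sigma^2})=(1\pm\zeta/4)\|f\|^2\qquad(f\in\mathcal T_k). \tag{7}
$$

*Step 3: Removing the last Gaussian.* Assume now that all $|t_i|\le R$, and let $F=|f|^2$. Checking each exponential in $F$ separately gives

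$$
\int F\,d\mu=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\int F^{(2j)}\,(\mu*\gamma_{\sigma^2}).
$$

Leibniz's rule, Cauchy–Schwarz, (7) and Lemma 1 bound the $j$th integral in absolute value by $2(2M)^{2j}\|f\|^2$. Since $2\sigma^2M^2\le\zeta/8$, the terms with $j\ge1$ total at most

$$
2(e^{\zeta/8}-1)\|f\|^2\le\tfrac\zeta2\|f\|^2 .
$$

Therefore

$$
\Big\|\sum_i\alpha_i\bigotimes_{l\le L}u_l(t_i)\Big\|^2=\int|f|^2d\mu=(1\pm\zeta)\|f\|^2 .
$$

*Step 4: All coordinates.* Step 3 compares the ladder and Gaussian Gram matrices of each coordinate in the semidefinite order. The full Gram matrices are their entrywise products over coordinates. Entrywise multiplication by a positive semidefinite matrix preserves that order, so we may replace the $d$ factors one at a time. ∎

### B.3 Accumulated Error

**Lemma 3 (One Tensor).** *Let $p\ge1$ and $0<\varepsilon_0\le1/4$. Suppose the $S_r$ are independent $\beta_r$-mixers with $B=\sum_r\beta_r\le\varepsilon_0^2/(8p)$. Every fixed unit tensor $F$ satisfies*

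$$
\Pr\big(|\|\Pi F\|-1|>\varepsilon_0\big)\le5e^{-p},\qquad\big(\mathbb E\|\Pi F\|^{2p}\big)^{1/(2p)}\le2 .
$$

*Proof.* Set $F_0=F$ and $F_r=(S_r\otimes I)F_{r-1}$, where $I$ acts on the factors not yet processed. The final tensor is $\Pi F$. Write

$$
\|F_r\|^2=(1+\xi_r)\|F_{r-1}\|^2,
$$

with $\xi_r=0$ if $F_{r-1}=0$.

Split $F_{r-1}$ into columns indexed by the unprocessed factors, and then into real and imaginary parts. This expresses $\xi_r$ as a convex combination of variables $\|S_ry\|^2-1$. The weights and the unit vectors $y$ are determined by the past. By convexity, $\xi_r$ satisfies the bound in (3) conditionally on the past. Hence

$$
\mathbb E\exp\Big(\theta\sum_r\xi_r\Big)\le e^{B\theta^2}\qquad(|\theta|\le1/B). \tag{8}
$$

Since $\|\Pi F\|^2\le\exp(\sum_r\xi_r)$, taking $\theta=p$ proves the moment bound. Also, (8) gives $\Pr(|\sum_r\xi_r|>\varepsilon_0)\le2e^{-\varepsilon_0^2/(4B)}\le2e^{-p}$.

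Let $\bar\xi_r=\min(|\xi_r|,1)$. Its conditional tail at $t$ is at most $2e^{-t^2/(4\beta_r)}$. Integration gives

$$
\mathbb E\big[e^{\bar\xi_r^2/(8\beta_r)}\mid\text{past}\big]\le3 .
$$

By Jensen's inequality, replacing $\beta_r$ by $B$ on the left changes the bound to $3^{\beta_r/B}$. Multiplying over $r$ and applying Markov's inequality,

$$
\Pr\Big(\sum_r\bar\xi_r^2>\varepsilon_0\Big)\le3e^{-\varepsilon_0/(8B)}\le3e^{-p}.
$$

Outside these two events, every $|\xi_r|\le1/2$, so $\xi_r-\xi_r^2\le\log(1+\xi_r)\le\xi_r$. Thus $\log\|\Pi F\|^2\in[-2\varepsilon_0,\varepsilon_0]$, which gives the claim. ∎

### B.4 Uniformity Without Separation

**Lemma 4 (Directions of a Polynomial Map).** *Let $G$ be a polynomial map of degree at most $D$ from $\mathbb R^P$ to a Euclidean space, where $D\ge1$. For $0<\eta\le1$, every $\eta$-separated subset of $\{G(\theta)/\|G(\theta)\|:G(\theta)\ne0\}$ has at most $(80D/\eta)^{2P}$ points.*

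*Proof.* Suppose the subset has $T\ge2$ points. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some family of

$$
J=\max\big(P,\lceil2\pi\eta^{-1}\log T\rceil\big)
$$

hyperplanes separates every pair and contains none of the points.

Composing their linear forms with $G$ gives $J$ polynomials that attain at least $T$ strict sign patterns. Warren's (1968) theorem states that $J\ge P$ polynomials of degree at most $D$ in $P$ variables attain at most $(4eDJ/P)^P$ such patterns. With $x=T^{1/P}$ and $\log x\le\sqrt x$,

$$
x\le4eD\big(1+2\pi\eta^{-1}\log x\big)\le80D\sqrt x/\eta .
$$

Thus $x\le(80D/\eta)^2$. ∎

**Proposition 1 (All Sparse Measures).** *Fix any ladder, any $k\ge1$ and $0<\varepsilon_0\le1/4$. Put*

$$
P=k(2d+1),\qquad D=1+dA2^L,\qquad p=2P\log(80D/\varepsilon_0)+\log(20/\rho).
$$

*Suppose the mixers are independent and $\sum_r\beta_r\le\varepsilon_0^2/(8p)$. With probability at least $1-\rho/2$, every $\nu$ with at most $k$ atoms satisfies $\|z(\nu)\|=(1\pm41\varepsilon_0)\|\Psi(\nu)\|$.*

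*Proof.* Put $\chi_{ij}=\exp(\mathrm ih2^{-L}x_{ij})$, where $x_{ij}$ is coordinate $j$ of atom $i$. Each entry of $\Psi(x_i)$ is a constant times $\prod_j\chi_{ij}^{n_j}$, with $|n_j|\le A2^L$. Negative powers are powers of conjugates. Hence $\Psi(\nu)$ is a polynomial of degree at most $D$ in the $P$ real variables $\alpha_i$, $\operatorname{Re}\chi_{ij}$ and $\operatorname{Im}\chi_{ij}$.

Let $\mathcal S$ be the set of normalized nonzero tensors $\Psi(\nu)$. For $j\ge0$, let $T_j$ be a maximal $\varepsilon_02^{-j}$-separated subset of $\mathcal S$. Lemma 4 gives

$$
|T_0|\le e^p\rho/20,\qquad|T_j|^{1/(2p)}\le2\cdot2^{j/2}.
$$

By Lemma 3, $\|\Pi F\|=1\pm\varepsilon_0$ throughout $T_0$, except with probability $\rho/4$.

For $j\ge1$, assign each $F\in T_j$ a parent $F'\in T_{j-1}$ within distance $\varepsilon_02^{1-j}$. Let $\Delta_j=\max_{F\in T_j}\|\Pi(F-F')\|$. The moment bound of Lemma 3 gives

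$$
\|\Delta_j\|_{L^{2p}}\le|T_j|^{1/(2p)}\cdot2\cdot\varepsilon_02^{1-j}\le8\varepsilon_02^{-j/2}.
$$

So $\|\sum_j\Delta_j\|_{L^{2p}}\le20\varepsilon_0$. By Markov's inequality, $\sum_j\Delta_j\le40\varepsilon_0$ except with probability $4^{-p}\le\rho/20$.

Following parents proves the claim on $\bigcup_jT_j$. This union is dense in $\mathcal S$, and $\Pi$ is continuous. If $\Psi(\nu)=0$, then $z(\nu)=0$ by linearity. ∎

**Theorem 1 (Sparse Isometry).** *For every $k,d,R,\varepsilon,\rho$, there is a random map of the form (2) that is a $(k,\varepsilon)$-isometry with probability at least $1-\rho$. It has $\widetilde O(kd/\varepsilon^2)$ features and is sampled and evaluated in $\widetilde O(k^{3/2}d^3/\varepsilon^2)$ operations. With $\widetilde O(k^2d^2/\varepsilon^4)$ further operations, the number of features is*

$$
O\big(\varepsilon^{-2}\,[\,kd\log(kdR/\varepsilon)+\log(1/\rho)\,]\big).
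$$

*Proof.* Take $\varepsilon_0=\varepsilon/200$ and the ladder of Lemma 2 with $\zeta=\varepsilon_0/d$. Then

$$
A=\widetilde O(\sqrt k),\qquad Q=\widetilde O(d),\qquad p=O\big(kd\log(kdR/\varepsilon)+\log(1/\rho)\big).
$$

Let $\beta=\varepsilon_0^2/(24p)$. Use fast $(\beta/Q)$-mixers for the $Q$ rotation steps. Close with a fast $\beta$-mixer and, optionally, a Gaussian $\beta$-mixer. Taking $\rho'=\rho/(2Q+2)$ in Example 2, all the fast matrices are mixers with probability at least $1-\rho/2$. Condition on their sampled rows and apply Proposition 1.

Together with Lemma 2, this places $\|z(\nu)\|^2$ between $(1-83\varepsilon_0)\|\nu\|_\kappa^2$ and $e^{83\varepsilon_0}\|\nu\|_\kappa^2$. Both factors are within $\varepsilon$ of one.

The internal width is $\widetilde O(Q/\beta)$. The rotation steps therefore cost $\widetilde O(Q^2A/\beta)=\widetilde O(k^{3/2}d^3/\varepsilon^2)$ in total. The fast closing step leaves $\widetilde O(1/\beta)$ coordinates. The Gaussian step leaves $\lceil4/\beta\rceil$ complex coordinates and costs $\widetilde O(1/\beta^2)$. ∎

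### B.5 Lower Bounds

For a unit vector $u$, an integer $r\ge1$ and small $t>0$, define

$$
\nu_{t,u}=t^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj\delta_{jtu}.
$$

Its Fourier transform is $((e^{\mathrm it\langle\omega,u\rangle}-1)/t)^r$. This is bounded in modulus by $|\langle\omega,u\rangle|^r$ and tends to $(\mathrm i\langle\omega,u\rangle)^r$ as $t\to0$.

**Proposition 2 (Weighted Fourier Maps).** *If a map (4) is a $(k,1/2)$-isometry with $k\ge2$, then*

$$
m\ge\frac13\prod_{j=0}^{k-2}\frac{d+2j}{1+2j}\ge\frac13\,2^{\min(k-1,\lfloor d/2\rfloor)} .
$$

*Proof.* Take $r=k-1$ and let $t\to0$. For every unit vector $u$,

$$
\sum_bw_b\langle\omega_b,u\rangle^{2r}=(1\pm\tfrac12)(2r-1)!! .
$$

Choosing $u$ parallel to $\omega_b$ gives $w_b\|\omega_b\|^{2r}\le\frac32(2r-1)!!$. Averaging the lower bound over uniform $u$ then gives $3m\,\mathbb Eu_1^{2r}\ge1$, where

$$
\mathbb Eu_1^{2r}=\prod_{j<r}\frac{1+2j}{d+2j}.
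$$

Each factor $(d+2j)/(1+2j)$ is at least one, and is at least two when $j\le d/2-1$. ∎

**Proposition 3 (Arbitrary Maps).** *Let $s\ge2$, $R\ge s^4$ and $0\le\lambda\le1/8$. If $z:\mathcal X\to\mathbb R^m$ satisfies (1) with $\varepsilon=1/4$ for every $s$-point dataset, then $m\ge c\,sd\log R$.*

*Proof.* A grid of spacing $\Delta=\sqrt{2\log(8s)}\le2s$ has $T\ge(R/s)^d$ points in $\mathcal X$. Kernel values between distinct grid points are at most $1/(8s)$. For any $s$ of them, $\|K-I\|\le1/8$, so (1) gives

$$
\|\widehat K-I\|\le\tfrac18+\tfrac14\cdot\tfrac54<\tfrac12 .
$$

The $m\times T$ matrix of grid features therefore has $\mathrm{ric}_s\le1/2$. Every such matrix has $m\ge cs\log(T/s)$ (Foucart & Rauhut, 2013, Corollary 10.8). Finally, $T/s\ge(R/s^2)^d\ge R^{d/2}$. ∎

**Proposition 4 (Kernels of Finite Smoothness).** *Let $\kappa$ be shift-invariant with spectral probability measure $\mu$. If $\int\omega_1^{2r}d\mu=\infty$, no finite-dimensional map is a $(2r+2,1/2)$-isometry for $\kappa$.*

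*Proof.* By Fatou's lemma, $\|\nu_{t,e_1}\|_\kappa\to\infty$ as $t\to0$. The Fourier transforms of the normalized measures are unit vectors in $L^2(\mu)$ that tend to zero pointwise, and hence weakly. We can therefore select infinitely many at pairwise distance at least one. Their differences have at most $2r+2$ atoms. Their images would form an infinite, bounded, $2^{-1/2}$-separated set in a finite-dimensional space, which is impossible. ∎

### B.6 Datasets of Any Size

**Lemma 5 (From Sparse Measures to Statistical Dimension).** *Let $z$ be a $(7s,\varepsilon)$-isometry for a positive semidefinite kernel $\kappa$. Let $x_1,\dots,x_n\in\mathcal X$ and $\lambda\ge0$ satisfy $s_\lambda\le s$. For all $x\in\mathcal X$, $a\in\mathbb R$ and $\alpha\in\mathbb R^n$, the measure $\nu=a\delta_x+\sum_i\alpha_i\delta_{x_i}$ satisfies*

$$
\big|\,\|z(\nu)\|^2-\|\nu\|_\kappa^2\,\big|\le\varepsilon\big(\|\nu\|_\kappa^2+\lambda\|\alpha\|^2\big). \tag{9}
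$$

*Proof.* The case $\alpha=0$ is immediate. The case $\lambda=0$ follows by taking a limit, since $s_\lambda\le s_0$. Assume $\alpha\ne0$ and $\lambda>0$.

*Step 1: Landmarks.* Draw $S\subseteq[n]$ with probability proportional to $\lambda^{-|S|}\det K_S$. Differentiating $\det(I+tK)=\sum_St^{|S|}\det K_S$ shows that $\mathbb E|S|=s_\lambda$.

Let $r_i$ be $\delta_{x_i}$ minus its $\kappa$-orthogonal projection onto the measures supported on the points indexed by $S$. Take $r_i=0$ for $i\in S$. For $i\notin S$, we have $\|r_i\|_\kappa^2\det K_S=\det K_{S\cup\{i\}}$. Summing over $i$ and $S$ gives

$$
\mathbb E\sum_i\|r_i\|_\kappa^2=\lambda\,\mathbb E|S|=\lambda s_\lambda .
$$

We may therefore fix $S$ with $|S|+\lambda^{-1}\sum_i\|r_i\|_\kappa^2\le2s$.

*Step 2: Sampling the residual.* Write $\nu=\nu_0+\sum_i\alpha_ir_i$, where $\nu_0$ is supported on the landmarks and $x$. Let $X$ equal $\|\alpha\|^2r_i/\alpha_i$ with probability $\alpha_i^2/\|\alpha\|^2$. Then

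$$
\mathbb EX=\sum_i\alpha_ir_i,\qquad\mathbb E\|X\|_\kappa^2\le2s\lambda\|\alpha\|^2 .
$$

Let $Y$ be $\nu_0$ plus the average of $2s$ independent copies of $X$. It follows that

$$
\mathbb EY=\nu,\qquad\mathbb E\|Y\|_\kappa^2\le\|\nu\|_\kappa^2+\lambda\|\alpha\|^2 .
$$

*Step 3: Averaging the error.* Define the symmetric bilinear form

$$
\mathcal E(\nu,\nu')=\langle z(\nu),z(\nu')\rangle-\langle\nu,\nu'\rangle_\kappa .
$$

Let $Y'$ be an independent copy of $Y$. Together, $Y$ and $Y'$ use at most $2s+1+4s\le7s$ points. The isometry property and polarization give $|\mathcal E(Y,Y')|\le\varepsilon\|Y\|_\kappa\|Y'\|_\kappa$. Therefore

$$
|\mathcal E(\nu,\nu)|=|\mathbb E\,\mathcal E(Y,Y')|\le\varepsilon\,\mathbb E\|Y\|_\kappa^2 ,
$$

which proves (9). ∎

**Theorem 2 (Universal Spectral Approximation).** *Draw the map of Theorem 1 with $k=7s$. With probability at least $1-\rho$, it satisfies (1) simultaneously for every $n$, every $x_1,\dots,x_n\in\mathcal X$ and every $\lambda\ge0$ with $s_\lambda\le s$.*

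*Proof.* On the event of Theorem 1, apply Lemma 5 with $a=0$. ∎

### B.7 Near-Linear Time and Radial Kernels

**Theorem 3 (Positive Ridge).** *Let $\kappa(x,y)=\int e^{-t\|x-y\|^2/2}\,\pi(dt)$, where $\pi$ is a fixed probability measure with $\pi(t\notin[1/u,u])=O(u^{-a})$ for some $a>0$. For $N\ge2$, there is a random map with $\widetilde O(sd/\varepsilon^2)$ features and evaluation time $\widetilde O(sd^3/\varepsilon^2)$ with the following property. With probability at least $1-\rho$, it satisfies (1) simultaneously for all datasets in $\mathcal X$ and all $\lambda$ such that $n\le N$, $\lambda\ge1/N$ and $s_\lambda\le s$.*

Constants may depend on $\pi$, and the quadrature rule below is precomputed from $\pi$. Point masses give Gaussian kernels. Gamma laws give rational quadratic kernels. Inverse gamma laws give Matérn kernels, including $e^{-\|x-y\|}$.

*Proof.* Put $\zeta=\varepsilon/(24N^3)$. All but $\zeta$ of the mass of $\pi$ lies in $O(\log(1/\zeta))$ dyadic intervals $[b,2b)$, with $b\le\zeta^{-O(1)}$.

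On each interval, use the Gauss quadrature rule for $\pi$ with at most $q$ nodes. It has positive weights and is exact through degree $2q-1$. For every $v\ge0$, the corresponding Taylor remainder of $t\mapsto e^{-tv}$ about $3b/2$ is at most

$$
e^{-bv}\frac{(bv/2)^{2q}}{(2q)!}\le4^{-q}.
$$

Taking $q=O(\log(1/\zeta))$ gives $J=O(\log^2(1/\zeta))$ nodes $t_j$ and weights $\pi_j$ with $\sum_j\pi_j\le1$. Their Gaussian mixture is uniformly within $2\zeta$ of $\kappa$.

For each $j$, rescale the input by $\sqrt{t_j}$. Use the ladder of Lemma 2 with sparsity $2$, accuracy $\zeta/d$ and radius $\max(2,R\sqrt{t_j})$. Both $A$ and $L$ are now polylogarithmic. Applied to pairs of points, the lemma shows that the ladder's kernel $\tilde\kappa_j$ is within $4\zeta$ of the corresponding Gaussian kernel. Hence $\tilde\kappa=\sum_j\pi_j\tilde\kappa_j$ is within $6\zeta$ of $\kappa$ on $\mathcal X$.

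Proposition 1 allows any sparsity with any ladder. Apply it with $k=7(s+1)$ and $\varepsilon_0=\varepsilon/400$, using fast mixers as in Theorem 1 and failure probability $\rho/J$ for each node. Concatenate the maps with weights $\sqrt{\pi_j}$. The result is a $(k,\varepsilon/2)$-isometry for $\tilde\kappa$. Its size is $\widetilde O(J/\beta)$ and its cost is $\widetilde O(JQ^2A/\beta)$, as claimed.

For any admissible dataset, the matrix $\widetilde K$ of $\tilde\kappa$ satisfies

$$
\|\widetilde K-K\|\le6n\zeta\le\frac{\varepsilon\lambda}{4n}.
$$

The function $t\mapsto t/(t+\lambda)$ is $(1/\lambda)$-Lipschitz on $t\ge0$, so Weyl's inequality gives $s_\lambda(\widetilde K)\le s+1$. Lemma 5 now compares $\widehat K+\lambda I$ with $\widetilde K+\lambda I$ within $1\pm\varepsilon/2$. The latter is within $1\pm\varepsilon/4$ of $K+\lambda I$, which proves (1). ∎

### B.8 Posterior Preservation

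For a design $x_1,\dots,x_n$ and noise variance $\lambda\ge0$, the posterior variances under the kernel and under the features are

$$
\sigma^2(x)=\min_\alpha\Big\|\delta_x-\sum_i\alpha_i\delta_{x_i}\Big\|_\kappa^2+\lambda\|\alpha\|^2,
$$

$$
\hat\sigma^2(x)=\min_\alpha\Big\|z(x)-\sum_i\alpha_iz(x_i)\Big\|^2+\lambda\|\alpha\|^2 .
$$

A minimizer $\hat\alpha$ of the second problem gives the feature model's prediction weights.

**Corollary 1 (No Variance Starvation).** *Suppose $z$ is a $(7s,\varepsilon)$-isometry. For every design in $\mathcal X$ with $s_\lambda\le s$ and every $x\in\mathcal X$:*

1. *$\hat\sigma^2(x)=(1\pm\varepsilon)\sigma^2(x)$.*
2. *Every $g$ in the reproducing kernel Hilbert space $\mathcal H$ satisfies $|g(x)-\sum_i\hat\alpha_ig(x_i)|\le(1-\varepsilon)^{-1/2}\|g\|_{\mathcal H}\,\hat\sigma(x)$.*
3. *If $\lambda>0$, then $\log\det(I+\widehat K/\lambda)=(1\pm\varepsilon)\log\det(I+K/\lambda)$.*

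*Proof.* By (9), the two objectives agree within $1\pm\varepsilon$ at every $\alpha$. This proves the first claim. It also gives

$$
\Big\|\delta_x-\sum_i\hat\alpha_i\delta_{x_i}\Big\|_\kappa^2\le\frac{\hat\sigma^2(x)}{1-\varepsilon},
$$

and Cauchy–Schwarz proves the second.

For the third, let $\sigma_{i-1}^2$ be the posterior variance given the first $i-1$ points. Then

$$
\log\det(I+K/\lambda)=\sum_i\log\big(1+\sigma_{i-1}^2(x_i)/\lambda\big),
$$

and the same identity holds for $\widehat K$. Every prefix has statistical dimension at most $s$ by eigenvalue interlacing, so the first claim applies to each term. By concavity, multiplying $y\ge0$ by a factor in $[1-\varepsilon,1+\varepsilon]$ changes $\log(1+y)$ by a factor in the same interval. ∎
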